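# The Prior Group Lasso and the Accumulation of Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks what is learned when the prior group lasso is used repeatedly, each study taking the preceding estimate as its prior information. We assume linear models with independent Gaussian designs and a fixed group size. The number of observations per study grows in proportion to the number of variables, with ratio $\delta$, before the number of studies is increased. For $\delta>1$ the chain of studies can be tuned to be consistent. For $\delta\le 1$, equal penalty weights and a non-zero signal, it cannot. In the sparse limit its error is then at least that of an oracle with three studies, and three is attained at $\delta=1$ for every group size. As the groups become large, the sharp constant tends to $(3-\sqrt{1-\delta})/(1+\sqrt{1-\delta})$. Suitably tuned adaptive weights, computed from the preceding estimate, restore consistency when the share of relevant groups is below $\delta$.

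**Keywords:** High-Dimensional Modeling, Prior Information, Group Lasso, Sequential Estimation

**JEL:** C13, C52, C55

## 1 Introduction

This paper studies a sequence of researchers who all use the estimator of Bertelsen (2022). That estimator, the prior adaptive group lasso (pag-lasso), builds on the prior lasso of Jiang, He, and Zhang (2016) and the adaptive group lasso of Wang and Leng (2008). It fits the observed responses together with pseudo-responses predicted from earlier findings. Its theory treats those findings as given and restricts their errors by assumption. If the method is widely used, however, the earlier findings are themselves its output. We ask whether evidence then accumulates, and how many studies an arbitrarily long chain is worth.

A large weight on the prior reduces both the noise and the shrinkage that each study contributes, but it also lengthens the memory of the chain. The noise averages out, while the shrinkage adds up. With at least as many variables as observations, the shrinkage cannot be removed by lowering the penalty. We determine how much of it must remain under Gaussian designs and equal penalty weights. For sparse signals the chain is worth at most three oracle studies, however the tuning parameters vary over time. The bound is attained when the numbers of variables and observations are equal. With any fixed proportion of additional observations, the error can be driven to zero. We then show that adaptive weights remove the barrier. This gives a reason for the adaptive part of the pag-lasso that is invisible in a single study.

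The closest earlier work concerns training on synthetic labels. Fitting to a previous model's predictions on new inputs is the device of Li and Hoiem (2018). Mobahi, Farajtabar, and Bartlett (2020) show that repeated self-distillation amplifies ridge regularization. He, Xu, and Cheng (2025) optimize the mixture of fresh and synthetic data in low dimensions. Garg, Bhattacharya, and Sur (2025) obtain exact long-run risks in high dimensions for ridge and minimum-norm regression with noisy synthetic labels. Wu, Yang, and Sun (2026) treat self-training on fresh covariates, and Dang, Patil, and Rinaldo (2026) treat optimal self-distillation for ridge. These high-dimensional risk formulas concern estimators that are linear in the responses. We treat a nonlinear selection method and bound its risk over all tuning sequences. To our knowledge, neither the bound nor its constants have appeared before.

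Our starting point is the reduction of the lasso to thresholding in Gaussian noise (Bayati and Montanari, 2012; Miolane and Montanari, 2021), with block thresholding as in Donoho, Johnstone, and Montanari (2013). The new step is an inequality that charges the information in each study to its threshold and to the growth of the estimates of irrelevant groups.

Section 2 defines the chain, Section 3 states the results, and Section 4 concludes. Proofs are in the appendix.

## 2 The Method

There are $p$ groups of $d$ variables, and $q=pd$. Study $t=1,2,\dots$ observes $n$ responses $Y_t=X_t\beta_0+\varepsilon_t$. We write $|\cdot|$ for the Euclidean norm. Starting from $\hat\beta^0=0$, study $t$ forms $Y^p_t=X_t\hat\beta^{t-1}$ and reports

$$
\hat\beta^t\in\arg\min_\beta\ \frac12|Y_t-X_t\beta|^2+\frac{\eta_t}{2}|Y^p_t-X_t\beta|^2+\lambda_t\sum_{j=1}^p w_{tj}|\beta_j|,
\qquad w_{tj}=\frac{1}{1+|\hat\beta^{t-1}_j|/\kappa_t}. \tag{1}
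$$

Ties are broken by a fixed rule. A *schedule* is a sequence of constants $\eta_t\ge0$, $\lambda_t>0$ and $\kappa_t\in(0,\infty]$. The choice $\kappa_t=\infty$ gives equal weights and the *prior group lasso*, which is the prior lasso when $d=1$. Finite $\kappa_t$ gives the pag-lasso with the preceding estimate as initial estimator and the offset of Candès, Wakin, and Boyd (2008).

Put $\gamma_t=1/(1+\eta_t)$. Completing the square shows that (1) is a weighted group lasso with penalty $\gamma_t\lambda_t$ and response

$$
X_t\big((1-\gamma_t)\hat\beta^{t-1}+\gamma_t\beta_0\big)+\gamma_t\varepsilon_t. \tag{2}
$$

Throughout, $Z,Z_1,Z_2,\dots$ are independent $\mathcal N(0,I_d)$ vectors, independent of everything else. Block soft thresholding is $S_\vartheta(x)=(1-\vartheta/|x|)_+x$. The map $\Pi_\vartheta(x)=x-S_\vartheta(x)$ is the projection onto the ball of radius $\vartheta$. Its divergence is $d$ inside the ball and $(d-1)\vartheta/|x|$ outside.

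## 3 Theoretical Results

We make the following assumptions.

**(A1)** The entries of the $X_t$ are $\mathcal N(0,1/n)$, those of the $\varepsilon_t$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all are independent.

**(A2)** The groups $\beta_{0j}$ are independent copies of $B\in\mathbb R^d$, independent of the designs and errors, with $\mathbb E|B|^2<\infty$. We write $\pi=\mathbb P(B\ne0)$.

**(A3)** The group size and the schedule are fixed, and $n/q\to\delta\in(0,\infty)$.

Under (A1), an oracle that pools $m$ studies and knows all other coefficients estimates a group with asymptotic squared error $d\sigma^2/m$. If it may also report zero whenever that is better, its risk is $\mathbb E\min(|B|^2,d\sigma^2/m)$. This is the ideal risk of Donoho and Johnstone (1994), and it is the scale on which we measure what a chain is worth.

### 3.1 The limit of a chain

Let $V_0=0$ and define

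$$
b_t=(1-\gamma_t)V_{t-1}+\gamma_tB,\qquad w_t=(1+|V_{t-1}|/\kappa_t)^{-1},\qquad V_t=S_{\vartheta_tw_t}(b_t+\tau_tZ_t).
$$

Put $F_t=d^{-1}\mathbb E[(\operatorname{div}S_{\vartheta_tw_t})(b_t+\tau_tZ_t)]$. The constants $\tau_t,\vartheta_t>0$ are required to solve

$$
\tau_t^2=\gamma_t^2\sigma^2+\frac{\mathbb E|V_t-b_t|^2}{d\delta},\qquad \gamma_t\lambda_t=\vartheta_t\Big(1-\frac{F_t}{\delta}\Big). \tag{3}
$$

**Theorem 3.1.** *Under (A1)–(A3), the equations (3) have a solution for every schedule. For any solution and each fixed $t$, the empirical distribution of the pairs $(\beta_{0j},\hat\beta^t_j)$ converges in probability, in quadratic Wasserstein distance, to the law of $(B,V_t)$. In particular,*

$$
p^{-1}|\hat\beta^t-\beta_0|^2\to R_t:=\mathbb E|V_t-B|^2\quad\text{in probability.}
$$

This is the standard reduction, applied once per study. It also allows us to construct schedules: any solution of the first equation with $F_t<\delta$ determines a positive $\lambda_t$ through the second.

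### 3.2 Equal weights

Let $\mathcal R$ be the infimum of $R_t$ over all $t$ and all schedules with equal weights. These schedules may depend on the law of $B$. For $\delta\le1$, define

$$
W^+=\min\left\{3,\ \ \frac{d}{\chi^2_d(d\delta)},\ \ \frac{\big(2\sqrt{d/(d-4)}-\sqrt{1-\delta}\big)^2-1}{\delta}\right\},\qquad \theta_*=\sigma\sqrt{d/W^+}.
$$

Here $\chi^2_d(u)$ is the upper $u$-quantile of the chi-squared distribution. The second term is included only if $d\delta<1$, and the third only if $d\ge5$.

**Theorem 3.2.** *Suppose that (A1)–(A3) hold and $\delta\le1$. Then $\mathcal R>0$ whenever $\pi>0$. Moreover, there are $C,\pi_0>0$, depending only on $d$ and $\delta$, such that for $0<\pi\le\pi_0$,*

$$
\mathcal R\ \ge\ \mathbb E\min(|B|^2,\theta_*^2)-C\pi\theta_*^2\,(\log(1/\pi))^{-1/8}.
$$

The theorem also covers data-driven tuning over fixed finite grids, such as cross-validation. The resulting estimate comes from one of finitely many schedules, so its loss is at least $\mathcal R-o_P(1)$.

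For the converse, fix $\alpha>0$ and consider $\xi_s=S_\alpha(\xi_{s-1}+Z_s)$ with $\xi_0=0$. Appendix C shows that it converges in law to a stationary vector $\xi$. Define

$$
F(\alpha)=\frac1d\,\mathbb E[(\operatorname{div}S_\alpha)(\xi+Z)],\qquad M(\alpha)=\frac1d\,\mathbb E|S_\alpha(\xi+Z)-\xi|^2,
$$

$$
W^-=\sup_{\alpha:\,F(\alpha)<\delta}\ \frac{d}{\alpha^2}\Big(1-\frac{M(\alpha)}{\delta}\Big).
$$

Both $F(\alpha)$ and $M(\alpha)$ vanish as $\alpha\to\infty$ (Appendix D), so $W^->0$.

**Theorem 3.3.** *Suppose that (A1)–(A3) hold, and take equal weights and $\eta_t=t-1$. Assume either that*

1. *$\delta>1$ and $\theta>0$, or that*
2. *$\delta\le1$, $\theta>\sigma\sqrt{d/W^-}$, and $\pi$ is below a positive constant depending only on $d$, $\delta$ and $\theta/\sigma$.*

*Then there are penalties $\lambda_t\in(0,\theta]$ such that $V_t\to S_\theta(B)$ in $L^2$. Hence $R_t\to\mathbb E\min(|B|^2,\theta^2)$.*

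This chain gives every study the same weight, and it settles on a thresholded version of the truth. For $\delta>1$ the threshold can be arbitrarily small, so $\mathcal R=0$. For $\delta\le1$, the two theorems combine as follows.

**Theorem 3.4.** *Suppose that (A1)–(A3) hold and $\delta\le1$. Let the law $\nu$ of $B$ given $B\ne0$ be fixed. Then $W^-\le W^+\le3$ and*

$$
\mathbb E_\nu\min\Big(|B|^2,\frac{d\sigma^2}{W^+}\Big)\le\liminf_{\pi\to0}\frac{\mathcal R}{\pi}\le\limsup_{\pi\to0}\frac{\mathcal R}{\pi}\le\mathbb E_\nu\min\Big(|B|^2,\frac{d\sigma^2}{W^-}\Big).
$$

*The two constants agree in three regimes.*

1. *For every $d$, both equal $3$ at $\delta=1$, and both tend to $3$ as $\delta\uparrow1$.*
2. *For every $d$, both are asymptotic to $d/(2\log(1/\delta))$ as $\delta\to0$.*
3. *For every $\delta\le1$, both tend to $\dfrac{3-\sqrt{1-\delta}}{1+\sqrt{1-\delta}}$ as $d\to\infty$.*

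Thus the value of an unlimited number of studies falls from infinity to three when $\delta$ reaches one. With three observations for every four variables and large groups, the value is close to $5/3$. With $d=1$ and twenty variables per observation, it is at most $1/1.96^2\approx0.26$.

### 3.3 Adaptive weights

Let $R_t^{\rm ad}$ be the infimum of $R_t$ over all schedules of length $t$, now allowing finite $\kappa_s$.

**Theorem 3.5.** *Suppose that (A1)–(A3) hold and $\pi<\delta$. Then $R_t^{\rm ad}\to0$ as $t\to\infty$. If, in addition, $|B|$ is bounded away from zero on $\{B\neq0\}$, then*

$$
\limsup_{t\to\infty}\ t\,R^{\rm ad}_t\ \le\ \frac{\pi d\sigma^2}{1-\pi/\delta}.
$$

The right side is $t$ times the risk of averaging $t$ least squares fits on the true support. The relevant groups need not be detectable in any single study. For $d=1$ the conclusion fails when $\pi>\delta$, because (3) forces $\mathbb P(V_t\ne0)<\delta$. The schedule in the proof examines a limited set of candidates at a time, an idea familiar from memory-bounded regression (Steinhardt and Duchi, 2015).

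## 4 Conclusion

Under Gaussian designs with $\delta\le1$, passing estimates forward as pseudo-responses with equal penalty weights leaves an error that further studies cannot remove. For sparse signals the chain is worth at most three oracle studies. Passing the estimates forward through the penalty weights as well removes this limit when $\pi<\delta$.

The results take the dimension to infinity before the number of studies, and the attaining schedules use the model parameters. For fixed $d$ and intermediate $\delta$, we only bracket the sharp constant. Correlated designs are not covered, nor is the version of the pag-lasso that recomputes its initial estimator from the current pseudo-responses.

## A Proof of theorem 3.1

**Preliminaries.** Write $\preceq$ for stochastic order. Call a random vector *peaked* if its law is a mixture of a point mass at zero and a density that is a nonincreasing function of $|x|$.

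If $x$ is peaked, Anderson's (1955) theorem shows that $|b+x|$ is stochastically increasing in $|b|$. Consequently, adding an independent vector to $x$ stochastically increases its norm, and $x+\tau Z$ is peaked. The vector $S_\vartheta(x)$ is also peaked, since thresholding maps a radial density $f(\rho)$ to an atom plus the density $f(\rho+\vartheta)(1+\vartheta/\rho)^{d-1}$.

For $u=b+\tau Z$, Stein's identity gives

$$
\mathbb E|S_\vartheta(u)-b|^2=d\tau^2+\mathbb E\big[|\Pi_\vartheta(u)|^2-2\tau^2\operatorname{div}\Pi_\vartheta(u)\big]. \tag{4}
$$

The bracket is nondecreasing in $|u|$. Hence $r(b,\alpha):=\mathbb E|S_\alpha(b+Z)-b|^2$ is nondecreasing in $|b|$. Moreover,

$$
r(b,\alpha)\le d+\alpha^2,\qquad \sqrt{r(b,\alpha)}\le\sqrt{r(0,\alpha)}+|b|, \tag{5}
$$

where the second bound holds because $\Pi_\alpha$ is 1-Lipschitz. We also use

$$
1\{|x|>\vartheta\}\le\operatorname{div}S_\vartheta(x)\le d\,1\{|x|>\vartheta\}.
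$$

**Existence.** Drop the index $t$ and put $\vartheta=\alpha\tau$. The first equation in (3) reads

$$
\Psi(\alpha,\tau):=\frac{\gamma^2\sigma^2}{\tau^2}+\frac{\mathbb E\,r(b/\tau,\alpha w)}{d\delta}=1. \tag{6}
$$

As $\tau$ increases, $\Psi$ decreases strictly from infinity to $\Psi_\infty(\alpha)=\mathbb E\,r(0,\alpha w)/(d\delta)$. The function $\Psi_\infty$ decreases continuously and strictly from $1/\delta$ to zero. For $\alpha>\alpha_0:=\inf\{\alpha:\Psi_\infty(\alpha)<1\}$, equation (6) therefore has a unique root $\tau(\alpha)\ge\gamma\sigma$, continuous in $\alpha$. By (5) and Minkowski's inequality, $\tau(\alpha)\big(1-\sqrt{\Psi_\infty(\alpha)}\big)$ is bounded.

Consider $\alpha\tau(\alpha)(1-F/\delta)$, which tends to infinity with $\alpha$. Anderson's theorem and Stein's identity give

$$
dF\ge\mathbb E\big[|Z|(|Z|-\alpha w)_+\big]>\mathbb E\,r(0,\alpha w).
$$

If $\delta<1$, then $\alpha_0>0$ and $F>\delta$ near $\alpha_0$. If $\delta>1$, then $\alpha_0=0$ and $\alpha\tau(\alpha)\to0$ as $\alpha\to0$. If $\delta=1$, then $1-\Psi_\infty(\alpha)\ge c\alpha$ near zero, so $\alpha\tau(\alpha)$ stays bounded while $F\to1$. In every case, the intermediate value theorem solves the second equation in (3).

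**Convergence.** We use the convex Gaussian min-max theorem (Thrampoulidis, Oymak, and Hassibi, 2015). Let $G$, $g$ and $h$ have independent standard normal entries, and let $\psi$ be continuous. Over compact sets, put

$$
\Phi_1=\min_v\max_u\ u^TGv+\psi(v,u),\qquad \Phi_2=\min_v\max_u\ |v|h^Tu-|u|g^Tv+\psi(v,u).
$$

Then $\mathbb P(\Phi_1<c)\le2\mathbb P(\Phi_2\le c)$ for all $c$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\Phi_1>c)\le2\mathbb P(\Phi_2\ge c)$.

The argument follows Miolane and Montanari (2021), with induction on $t$. Condition on $\beta_0$ and the earlier studies. Let $\mathbf b$ be the coefficient vector in (2), write $\beta=\mathbf b+v$, and restrict $v$ to a ball of radius $C\sqrt n$ with $C$ large. Put

$$
N(v)=(\gamma^2\sigma^2+|v|^2/n)^{1/2},\qquad \mathcal P(v)=\frac{\gamma\lambda}{n}\sum_jw_j|\mathbf b_j+v_j|.
$$

Write the squared loss as $\max_u\big(u^TG\tilde v-|u|^2/2\big)$, with $G=[\sqrt nX,-\varepsilon/\sigma]$ and $\tilde v=(v/\sqrt n,\gamma\sigma)$. With probability tending to one, $u$ can be restricted to a ball of radius $O(\sqrt n)$ in both problems. After division by $n$, the auxiliary objective is then uniformly within $o_P(1)$ of

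$$
L(v)=\tfrac12\big(N(v)-g^Tv/n\big)_+^2+\mathcal P(v).
$$

Let $v^*_j=S_{\vartheta w_j}(\mathbf b_j+\tau g_j)-\mathbf b_j$ and $\zeta=\tau\gamma\lambda/\vartheta$. The update is Lipschitz in $(B,V_{t-1},Z_t)$. By the induction hypothesis and the law of large numbers, $\mathbf b+v^*$ therefore has the claimed limit law jointly with $\beta_0$, and $L(v^*)$ converges to a constant. By (3) and Stein's identity,

$$
N(v^*)\to\tau,\qquad N(v^*)-g^Tv^*/n\to\zeta.
$$

The convex function $\zeta(N(v)-g^Tv/n)-\zeta^2/2+\mathcal P(v)$ lies below $L$ and agrees with it at $v^*$ up to $o_P(1)$. The definition of $v^*$ shows that it has the subgradient $\zeta v^*(1/N(v^*)-1/\tau)/n$ at $v^*$, whose norm is $o_P(n^{-1/2})$. On the ball, the Hessian of $N$ is at least a constant multiple of $I/n$. Thus, uniformly,

$$
L(v)\ge L(v^*)+c|v-v^*|^2/n-o_P(1).
$$

Apply the first comparison inequality to the points of the ball whose empirical law is at least a fixed distance from the claimed limit. Apply the second to the whole ball. With probability tending to one, no such point is a minimizer. All minimizers over the ball are then interior, so by convexity they are exactly the global minimizers. ∎

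## B Proof of theorem 3.2

**Rescaling.** Fix a schedule with equal weights and a horizon $t$. A study with $\gamma_s=1$ erases its predecessors, so we may assume $\gamma_s<1$ for $s\ge2$. Put $c_s=\prod_{s<i\le t}(1-\gamma_i)$ and $\omega_s=c_s\gamma_s$. Then $\sum_s\omega_s\le1$.

Multiply $V_s$, $\tau_s$ and $\vartheta_s$ by $c_s$, keeping the names of the last two. Given $B=\beta$, the chain becomes

$$
u_s(\beta)=x_{s-1}(\beta)+\omega_s\beta+\tau_sZ_s,\qquad x_s(\beta)=S_{\vartheta_s}(u_s(\beta)),\qquad x_0=0,
$$

with $x_t(B)=V_t$. The first equation in (3) holds with $\omega_s$ in place of $\gamma_s$, and $F_s<\delta$. Write $u_s$ and $x_s$ for the chain with $\beta=0$. These vectors are peaked. Put $a=\mathbb E|x_t|$.

**Comparison with an irrelevant group.** For all $\beta,c\in\mathbb R^d$ we claim that

$$
|u_s|\preceq|u_s(\beta)-c|,\qquad |x_s|\preceq|x_s(\beta)-c|. \tag{7}
$$

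The second relation at $s-1$ gives the first at $s$, because $\mathbb P(|x+\tau_sZ|\le\rho)$ is nonincreasing in $|x|$. The first gives the second, because $|x_s(\beta)-c|\le\rho$ implies $|u_s(\beta)-c|\le\rho+\vartheta_s$, with equivalence when $\beta=c=0$. This proves (7). Taking $c=\beta$ yields

$$
R_t\ge a^2. \tag{8}
$$

Define

$$
D_s=\mathbb E\operatorname{div}\Pi_{\vartheta_s}(u_s),\qquad m_s=\mathbb E|\Pi_{\vartheta_s}(u_s)|\le\vartheta_s,\qquad I_s=\mathbb E|u_s|-\mathbb E|x_{s-1}|\ge0.
$$

Then $I_s-m_s=\mathbb E|x_s|-\mathbb E|x_{s-1}|$.

**Lemma B.1.** *There is $A\ge0$, depending only on $d$ and $\delta$, such that $\theta_*\omega_s\le\vartheta_s+A(I_s-m_s)$ for all $s$.*

*Proof.* Drop the index $s$. By (4) and (7), the mean squared error in (3) is at least that of the chain with $\beta=0$. Denote the latter by $e_0$. Jensen's inequality gives $e_0\ge d\tau^2-2\tau^2D+m^2$, and

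$$
d\sigma^2\omega^2\le d\tau^2-e_0/\delta. \tag{9}
$$

We treat the three terms in $W^+$ in turn.

*First term.* Let $f_v$ be the density of $x_{s-1}+\sqrt vZ$, and let $J(v)=\int|\nabla f_v|$. Convolution contracts the $L^1$ norm, so $J$ is nonincreasing. Since $f_v$ is radially nonincreasing, the heat equation gives

$$
\frac{d}{dv}\mathbb E|x_{s-1}+\sqrt vZ|=-\frac12\int\Big\langle\frac{x}{|x|},\nabla f_v\Big\rangle=\frac12J(v).
$$

Hence $I\ge\tau^2J(\tau^2)/2$. Integration by parts gives $D\le\vartheta J(\tau^2)$, so $\tau^2D\le2\vartheta I$. Using $\delta\le1$ and $m\le\vartheta$ in (9),

$$
d\sigma^2\omega^2\le4\vartheta I-m^2\le3\vartheta^2+4\vartheta(I-m)\le3\Big(\vartheta+\frac23(I-m)\Big)^2.
$$

The last base is positive because $I-m\ge-\vartheta$. This is the claim with $W^+=3$.

*Second term.* Anderson's theorem gives $d\delta>dF\ge\mathbb P(|Z|>\vartheta/\tau)$. Since $\tau\ge\sigma\omega$, we have $\vartheta^2\ge\chi^2_d(d\delta)\sigma^2\omega^2$. This is the claim with $A=0$.

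*Third term.* Put $y=\sqrt{1-\delta}$, $k=d/(d-4)$ and $T^2=(d-4)\tau^2$. Integrating the Laplace transform of $|b+\tau Z|^2$ gives

$$
\mathbb E|b+\tau Z|^{-2}=\frac1{2\tau^2}\int_0^1(1-z)^{d/2-2}e^{-z|b|^2/(2\tau^2)}\,dz\le\frac1{|b|^2+T^2}.
$$

Let $\rho=(|x_{s-1}|^2+T^2)^{1/2}$. Conditionally on $x_{s-1}$, Jensen's inequality shows that the mean of $|u|^{-1}$ is at most $1/\rho$ and the mean of $|u|$ is at least $\rho$.

Put $i=\rho-|x_{s-1}|\in(0,T]$, $\iota=\mathbb E\,i\le I$ and $N=T^2+\iota^2$. The function $1/\rho=2i/(T^2+i^2)$ is concave in $i$ on $[0,T]$, so $\mathbb E|u|^{-1}\le2\iota/N$.

Next, $\operatorname{div}\Pi_\vartheta(u)\le d|\Pi_\vartheta(u)|/|u|$. The factors $|\Pi_\vartheta(u)|$ and $1/|u|$ are monotone in $|u|$ in opposite directions. Chebyshev's association inequality therefore gives $\tau^2D\le2km\iota T^2/N$. From (9),

$$
\begin{aligned}
\delta d\sigma^2\omega^2+m^2&\le-y^2T^2+4km\iota T^2/N\\
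&=y^2\iota^2+4km\iota-\big(y^2N+4km\iota^3/N\big)\ \le\ \big(2\sqrt{km\iota}-y\iota\big)^2,
\end{aligned}
$$

where the last step is the arithmetic-geometric mean inequality. Positivity of the first line implies $y^2\iota^2<4km\iota$, so the last base is positive. With $\mu=2\sqrt k-y>1$, that base is at most

$$
\sqrt k\,m+(\sqrt k-y)\iota\ \le\ H:=\mu m+(\sqrt k-y)(I-m).
$$

Thus $\delta d\sigma^2\omega^2\le H^2-m^2$ and $H>m$. Since $(H^2-m^2)(\mu^2-1)\le(\mu H-m)^2$, we obtain

$$
\sigma\omega\sqrt{\frac{\delta d}{\mu^2-1}}\le m+\frac{\mu(\sqrt k-y)}{\mu^2-1}(I-m).
$$

Finally use $m\le\vartheta$. ∎

Summing the lemma over the last studies gives

$$
\theta_*\sum_{s>i}\omega_s\le\sum_{s>i}\vartheta_s+Aa\qquad(0\le i\le t). \tag{10}
$$

The next lemma is a discrete form of an estimate of Tanaka (1979).

**Lemma B.2.** *Let $x'_s=S_{\vartheta_s}(x'_{s-1}+h_s+\tau_sZ_s)$ and $y_s=S_{\vartheta_s}(y_{s-1}+h_s)$ for $l<s\le t$, with $x'_l=y_l$. Put $v^2=\sum_{s>l}\tau_s^2$ and $\Theta=\sum_{s>l}\vartheta_s$. Then*

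$$
\big(\mathbb E|x'_t-y_t|^2\big)^{1/2}\le\sqrt d\,v+2\big(\sqrt d\,v\,\Theta\big)^{1/2}.
$$

*Proof.* Put $G_s=\sum_{l<i\le s}\tau_iZ_i$ and $e_s=x'_s-y_s-G_s$. Then $e_s-e_{s-1}=-\vartheta_s(z_s-z_s')$, where $z_s$ and $z'_s$ are subgradients of the norm at $x'_s$ and $y_s$. By monotonicity of subgradients,

$$
|e_s|^2-|e_{s-1}|^2\le2\langle e_s,e_s-e_{s-1}\rangle\le4\vartheta_s|G_s|.
$$

Sum over $s$ and use $\mathbb E|G_s|^2\le dv^2$. ∎

**Completion of the proof.** Choose units so that $\theta_*=1$. Constants below depend only on $d$ and $\delta$. We show that, for $a$ below such a constant $a_0$,

$$
\sup_{|\beta|\le1}\mathbb E|x_t(\beta)|\le\psi(a):=C(\log(1/a))^{-1/8}. \tag{11}
$$

Let $z$ be the upper $a$-quantile of the standard normal law, and let $K=z^{1/4}\ge2$. Let $l$ be the largest index with $\Lambda:=\sum_{s\ge l}\vartheta_s>K$, and set $l=0$ if there is none. Then $\Theta\le K$ in the notation of Lemma B.2.

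Since $|x_t|\ge|x_l+G_t|-K$, Markov's inequality and Anderson's theorem give $a\ge\mathbb P(v|Z|>2K)$. Hence $v\le2K/z$. Let $y_s(\beta)$ be the noiseless chain started at $x_l(\beta)$. Lemma B.2 yields

$$
\mathbb E|x_t(\beta)-y_t(\beta)|\le CK/\sqrt z=C/K. \tag{12}
$$

For $|\beta|\le1$ we have $|y_s|\le(|y_{s-1}|+\omega_s-\vartheta_s)_+$. Iterating,

$$
|y_t(\beta)|\le\max\Big\{|x_l(\beta)|+\sum_{s>l}(\omega_s-\vartheta_s),\ \max_{l\le i\le t}\sum_{s>i}(\omega_s-\vartheta_s)\Big\}.
$$

If $x_l(\beta)=0$, this is at most $Aa$ by (10). In particular, (11) follows when $l=0$. For $l\ge1$, thresholding is 1-Lipschitz, so $|u_l(\beta)-u_l|\le\sum_{s\le l}\omega_s$. Therefore

$$
|y_t(\beta)|\le Aa+(|u_l|+1-\Lambda)_+.
$$

Now $|y_t(0)|=(|u_l|-\Lambda)_+$, whose mean is at most $a+C/K$ by (12). Because $u_l$ is peaked, the density of $|u_l|$ at $\rho$ is at most $d/\rho$. Thus

$$
\mathbb E(|u_l|+1-\Lambda)_+\le2\mathbb E(|u_l|-\Lambda)_++2\mathbb P\big(\big||u_l|-\Lambda\big|\le1\big)\le C(a+1/K).
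$$

Together with (12) and $z\sim\sqrt{2\log(1/a)}$, this proves (11).

The map $\beta\mapsto x_t(\beta)$ is 1-Lipschitz. Hence $\mathbb E|x_t(\beta)|\le(|\beta|-1)_++\psi(a)$ for all $\beta$, and

$$
R_t\ge\mathbb E\big(\min(|B|,1)-\psi(a)\big)_+^2\ge\mathbb E\min(|B|^2,1)-2\pi\psi(a)\qquad(a\le a_0).
$$

Combined with (8), this bounds $R_t$ away from zero uniformly over schedules when $\pi>0$.

Finally, let $\pi\le a_0^2$. If $a^2>\pi$, then (8) gives $R_t\ge\pi\ge\mathbb E\min(|B|^2,1)$. Otherwise $\psi(a)\le\psi(\sqrt\pi)$. In both cases the stated bound holds. ∎

## C Proof of theorem 3.3

By Anderson's theorem and induction, $|\xi_s|$ is stochastically increasing in $s$. The identity $|u|^2=|S_\alpha(u)|^2+2\alpha|S_\alpha(u)|+|\Pi_\alpha(u)|^2$ then gives

$$
2\alpha\,\mathbb E|\xi_s|+\mathbb E|\Pi_\alpha(\xi_{s-1}+Z_s)|^2\le d. \tag{13}
$$

So the rotation-invariant vectors $\xi_s$ converge in law to a stationary $\xi$ with $\mathbb E|\xi|<\infty$. Inequality (13) passes to the limit, and $\xi+Z$ is peaked.

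Take $\gamma_t=1/t$ and $\vartheta_t=\theta/t$, and multiply $V_t$ and $\tau_t$ by $t$. The vector $x_t=tV_t$ satisfies $x_t=S_\theta(x_{t-1}+B+\tau_tZ_t)$, and (3) becomes

$$
\tau_t^2=\sigma^2+\frac{\mathbb E|x_t-x_{t-1}-B|^2}{d\delta},\qquad\lambda_t=\theta(1-F_t/\delta). \tag{14}
$$

We find solutions with $F_t<\delta$ and $\tau_t\le\bar\tau$ for a constant $\bar\tau$.

In case 1, the expectation in (14) is at most $d\tau_t^2+\theta^2$, and $F_t\le1<\delta$. The intermediate value theorem gives a root in $[\sigma,\bar\tau]$ for any $\bar\tau$ with $\bar\tau^2(1-1/\delta)\ge\sigma^2+\theta^2/(d\delta)$.

In case 2, choose $\alpha$ with $F(\alpha)<\delta$ such that $\bar\tau=\theta/\alpha$ satisfies $\bar\tau^2(1-M(\alpha)/\delta)>\sigma^2$. Let $\pi$ be so small that

$$
F(\alpha)+\pi<\delta,\qquad \sigma^2+\frac{\bar\tau^2}{\delta}\Big(M(\alpha)+\pi\big(1+\alpha^2/d\big)\Big)\le\bar\tau^2.
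$$

Suppose that $|x_{t-1}|\preceq\bar\tau|\xi|$ given $B=0$, as holds for $t=1$. By (5) and the monotonicity of $r$, the right side of the first equation in (14) is at most $\bar\tau^2$ at $\tau_t=\bar\tau$. So there is a root in $[\sigma,\bar\tau]$. Given $B=0$, the vector $x_{t-1}+\tau_tZ$ is peaked, whence

$$
|x_{t-1}+\tau_tZ|\preceq|x_{t-1}+\bar\tau Z|\preceq\bar\tau|\xi+Z|.
$$

This continues the induction and gives $F_t\le F(\alpha)+\pi<\delta$.

In both cases the noiseless chain equals $tS_\theta(B)$. Lemma B.2, with $v\le\bar\tau\sqrt t$ and $\Theta=t\theta$, gives $\mathbb E|V_t-S_\theta(B)|^2=O(t^{-1/2})$. ∎

## D Proof of theorem 3.4

The displayed bounds follow from Theorems 3.2 and 3.3. Taking $\nu$ concentrated on a sufficiently large sphere gives $W^-\le W^+$. In each of the three regimes, the definition of $W^+$ supplies the required upper bound. It remains to bound $W^-$ from below.

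Put $u=\xi+Z$, $D=\mathbb E\operatorname{div}\Pi_\alpha(u)$ and $Q=\mathbb E|\Pi_\alpha(u)|^2\le\alpha^2$. By (4),

$$
F(\alpha)=1-D/d,\qquad M(\alpha)=1-(2D-Q)/d.
$$

**Part 1.** We show that $\liminf_{\alpha\to0}D/\alpha^2\ge2$. Let $\phi$ be a convex radial function with $\nabla\phi=\Pi_\alpha/\alpha$, and let $H(x)=\mathbb E\phi(x+Z)$. Stationarity, the heat equation and Anderson's theorem give

$$
\mathbb E[H(u)-H(S_\alpha(u))]=\mathbb E[H(u)-H(\xi)]=\frac1{2\alpha}\int_0^1\mathbb E\operatorname{div}\Pi_\alpha(u+\sqrt vZ_1)\,dv\le\frac{D}{2\alpha}.
$$

The radial derivative of $H$ is nonnegative and tends to one at infinity, uniformly in $\alpha\le1$. For every $\epsilon>0$ there is therefore $L\ge1$ such that

$$
D\ge2\alpha^2(1-\epsilon)\,\mathbb P(|u|>L)\qquad(\alpha\le1).
$$

We also have $D\ge(\alpha/L)\mathbb P(|u|\le L)$. For $d\ge2$ this follows from the formula for the divergence, and for $d=1$ it holds because $u$ is peaked. So either $D\ge2\alpha^2$ or $\mathbb P(|u|\le L)\le2\alpha L$, which proves the claim.

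Consequently,

$$
d(1-M(\alpha))/\alpha^2=(2D-Q)/\alpha^2\ge3-o(1)\qquad(\alpha\to0).
$$

Since $F(\alpha)<1$, this proves the assertion at $\delta=1$. Fixing a small $\alpha$ and letting $\delta\uparrow1$ proves the limit.

**Part 2.** Let $\alpha'=\alpha-\sqrt d\ge1$. Iterating $|\xi_s|\le(|\xi_{s-1}|+|Z_s|-\alpha)_+$ and using Gaussian concentration, we get for $x\ge0$

$$
\mathbb P(|\xi|>x)\le\sum_{m\ge1}\mathbb P\Big(\sum_{i\le m}|Z_i|>m\alpha+x\Big)\le\sum_{m\ge1}e^{-(m\alpha'+x)^2/(2m)}\le Ce^{-\alpha'^2/2-\alpha'x}.
$$

By stationarity, $F(\alpha)\le\mathbb P(\xi\ne0)$ and $dM(\alpha)\le4\mathbb E|\xi|^2$. Both are thus $O(e^{-\alpha'^2/2})$. The choice $\alpha'^2=2\log(1/\delta)+2\log\log(1/\delta)$ makes them $o(\delta)$ and gives the assertion.

**Part 3.** By part 1 we may assume $\delta<1$. Put $y=\sqrt{1-\delta}$, $h=y/(2-y)<1$ and $\alpha^2=hd$. Since $|Z|\preceq|u|$, we have $Q/d\to h$ as $d\to\infty$.

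Use $\operatorname{div}\Pi_\alpha(u)\ge(d-1)\alpha/\max(|u|,\alpha)$ and $\mathbb E\max(|u|,\alpha)=\alpha+\mathbb E|\xi|$. Jensen's inequality and (13) give

$$
\frac Dd\ge\frac{d-1}{d}\cdot\frac{2\alpha^2}{2\alpha^2+d-Q}\ \longrightarrow\ \frac{2h}{1+h}=y.
$$

Thus $F(\alpha)\le1-y+o(1)$, which is eventually below $\delta=1-y^2$. Also $M(\alpha)\le1-2y+h+o(1)$. Therefore

$$
\liminf_{d\to\infty}W^-\ge\frac{2y-y^2-h}{h\delta}=\frac{(2-y)^2-1}{1-y^2}=\frac{3-y}{1+y}. \qquad ∎
$$

## E Proof of theorem 3.5

For a state $V$, write $A=\{V\ne0\}$ and $e=\mathbb E[|B|^2;A^c]$. We alternate between two kinds of step.

**Refitting.** A refit uses threshold zero on $A$ and threshold infinity on $A^c$. It is a limit of admissible steps, as shown at the end. If $\mathbb P(A)<\delta$, the first equation in (3) gives $\tau=\gamma\rho$, where

$$
\rho^2=\frac{\sigma^2+e/(d\delta)}{1-\mathbb P(A)/\delta}.
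$$

After $L$ refits with $\gamma=1,1/2,\dots,1/L$, the state is

$$
V=1_A\,(B+\rho L^{-1/2}Z'), \tag{15}
$$

with $Z'$ standard normal and independent of $(B,A)$. Its risk is $e+\mathbb P(A)d\rho^2/L$.

**Selecting.** Fix $\delta'\in(\pi,\delta)$. Take $\alpha$ so large that $\varphi=\mathbb P(|Z|>\alpha)$ satisfies $\pi+\varphi<\delta'$, and that $\pi+r(0,\alpha)/d<\delta$. Start from a state (15) with $\mathbb P(A)\le\delta'$, so that $\rho$ is bounded. Use

$$
\gamma=\kappa=L^{-1/4},\qquad\vartheta=\alpha\tau.
$$

The following estimates hold as $L\to\infty$, uniformly over such states and over $\tau\ge\gamma\sigma$.

- On $\{B=0\}$, we have $b/\tau\to0$ and $w\to1$ in probability.
- On $\{B\ne0\}\cap A$, we have $w\to0$ in probability, and $r(b/\tau,\alpha w)\le d+\alpha^2w^2$.
- On $\{B\neq0\}\cap A^c$, we have $b=\gamma B$ and $w=1$.

Since $r(0,\alpha)\le d$, equation (6) and the bounds (5) give

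$$
\Psi(\alpha,C\gamma)\le\frac{\pi+r(0,\alpha)/d}{\delta}+o(1)\qquad\text{as }C,L\to\infty.
$$

For a large fixed $C$ and all large $L$, the root of (6) therefore lies in $[\gamma\sigma,C\gamma]$. The new active set $A'$ satisfies

$$
F\le\mathbb P(A')\le\pi+\varphi+o(1)\le\delta',
$$

so the step is admissible.

By Anderson's theorem, every group is selected with conditional probability at least $\varphi$. For a group in $A$, the input to the thresholding is $B$ plus Gaussian noise of scale $O(L^{-1/4})$, and the threshold is $O(L^{-1/4})$. If $|B|\ge L^{-1/8}$, the group is lost with probability at most $\exp(-cL^{1/4})$. Hence

$$
e'\le(1-\varphi)e+\ell_L,\qquad \ell_L=\mathbb E\big[|B|^2;|B|<L^{-1/8}\big]+\exp(-cL^{1/4})\,\mathbb E|B|^2.
$$

**The schedule.** Let $L=\lfloor t^{1/3}\rfloor$ and start from $A=\emptyset$. Run $L$ rounds, each consisting of one selection step and $L$ refits. Afterwards,

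$$
e\le(1-\varphi)^L\,\mathbb E|B|^2+\ell_L/\varphi,\qquad\mathbb P(A)\le\pi+\varphi+o(1).
$$

Thus $e\to0$, and $e=o(1/t)$ if the non-zero values of $|B|$ are bounded away from zero. Use the remaining $t(1-o(1))$ studies for one run of refits. By (15), the final risk is at most

$$
e+\frac{1+o(1)}{t}\cdot\frac{(\pi+\varphi)d\sigma^2}{1-(\pi+\varphi)/\delta}.
$$

This gives both assertions, the second on letting $\alpha\to\infty$ after $t\to\infty$.

**Approximating the refits.** Fix $t$. In every refit, use instead $\kappa=i^{-2}$ and $\vartheta=i\tau$, and call the resulting states $V^{(i)}$. We show by induction over the steps that, as $i\to\infty$,

$$
V^{(i)}\to V\text{ in }L^2,\qquad 1\{V^{(i)}=0\}\to1\{V=0\}\text{ in probability.}
$$

In a refit, the relative threshold $i/(1+i^2|V^{(i)}|)$ tends in probability to infinity on $A^c$ and to zero on $A$. In a selection step, the weights converge by continuity. The bound $r(b,\alpha)\le2d+2|b|^2$ gives uniform integrability. So the strictly decreasing functions of $\tau$ in (6) converge pointwise, and their roots converge.

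The new states then converge in both senses, since a Gaussian input has probability zero of lying on a threshold boundary. Moreover, $\limsup_iF^{(i)}\le\delta'<\delta$ at each step. For large $i$, equation (3) therefore defines a schedule with positive penalties, and its risk converges to the one computed above. ∎
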